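\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\G}{\mathbf{G}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\tilde{\mathcal{O}}}

\title{A Short Proof of the Sample Complexity of\\ Regret-Minimizing Double Oracle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Regret-Minimizing Double Oracle (RMDO) solves a two-player zero-sum extensive-form game by running a regret minimizer on a growing sequence of restricted games. Tang et al.\ (2024) bound its sample complexity in terms of the number of restricted games, the size $X$ of the last one, and the frequency of best-response computations. We give a shorter, self-contained proof of their theorem, for every frequency function and every regret minimizer that it covers. The proof measures regret against the best responses that the algorithm has just computed. This regret equals the exploitability in the full game, so one inequality bounds the time spent in every restricted game. We also derive the regret bound of Counterfactual Regret Minimization (CFR), which the earlier proof imports, from a telescoping sum and the Pythagorean theorem. The constants are explicit, and one of the three terms of the original bound drops out. For CFR, a further use of the Cauchy--Schwarz inequality replaces $X^3$ by $HX^2$, where $H\le X$ measures the depth of the game.
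\end{abstract}

\noindent\textbf{Keywords:} Double Oracle, Regret Minimization, Extensive-Form Games, Sample Complexity

\section{Introduction}

Extensive-Form Games (EFGs) model sequential decisions under imperfect information. In the two-player zero-sum case, a Nash Equilibrium (NE) can be approximated by Counterfactual Regret Minimization (CFR) \citep{cfr}, at a cost that grows with the size of the whole game. Double Oracle (DO) methods \citep{do,sdo,xdo,odo} work in a restricted game instead, and enlarge it when a best response calls for a missing action.

Regret-Minimizing Double Oracle (RMDO) \citep{tang23,tang24} combines the two approaches. In the $j$-th restricted game it runs a regret minimizer and computes best responses once every $m(j)$ iterations. The main theorem of \citet[Theorem~4]{tang24} states that its last-window average strategy reaches an $\epsilon$-NE with sample complexity
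\begin{equation}\label{eq:source}
\tO\Bigg(\frac{k|A|X^3}{\epsilon^2}+\sum_{j=1}^k\Big(\frac{|A|X^3}{\epsilon^2m(j)}+Xm(j)\Big)\Bigg).
\end{equation}
Here $k$ counts the restricted games, $X$ counts the information sets of the last one, and $|A|$ bounds the number of actions at an information set. Their proof imports the convergence theory of CFR, obtains approximate equilibria of the restricted games, and transfers them to the full game. This raises a question:
\begin{center}
\textit{\textbf{Q: Can the bound be read directly from the quantities that RMDO computes?}}
\end{center}

It can. Suppose that, after $n$ iterations of CFR in a restricted game, the best responses $\beta$ to the average strategy $\tilde\pi$ use no new action. Write $e$ for exploitability in the full game, $R^n$ for the table of cumulative regrets stored by CFR, and $D$ for the information sets of the restricted game to which the players' own best responses can lead. Then
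\begin{equation}\label{eq:oneline}
n\,e(\tilde\pi)=\sum_{s\in D}R^n(s,\beta(s))\le X\cdot\Delta\sqrt{|A|n},
\end{equation}
where $\Delta$ is the payoff range. Once $n\ge\Delta^2|A|X^2/\epsilon^2$, the next best-response computation must therefore enlarge the restricted game or certify an $\epsilon$-NE. Adding over the restricted games gives \eqref{eq:source}, without its middle term.

Table~\ref{tab:compare} lists the simplifications. The proofs in Appendix~\ref{app:proofs} start from the definitions and invoke no external theorem.

\begin{table}[ht]
\centering\small
\caption{The earlier proof of \eqref{eq:source} and the present one.}
\label{tab:compare}
\begin{tabular}{@{}p{0.17\textwidth}p{0.41\textwidth}p{0.35\textwidth}@{}}
\toprule
Step & \citet{tang23,tang24} & This paper\\
\midrule
Regret of CFR & Imported; rests on an induction over information sets and on regret matching & Proved by a telescoping sum and the Pythagorean theorem\\[3pt]
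Exploitability & Regret gives a restricted $\epsilon$-NE, which is then transferred to the full game & One equality, in the full game\\[3pt]
Window length & Contradiction for $j<k$, with a separate case for $j=k$ & One direct bound for every $j$\\[3pt]
Total cost & Separate sums for regret minimization and best responses & At most $2X$ per iteration\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries and Related Works}

\subsection{Two-Player Zero-Sum Extensive-Form Games}

We consider a finite two-player zero-sum EFG with chance moves. A \textbf{history} $h$ is a node of the game tree, and $h\cdot a$ is its child under action $a$. The decision nodes of each player are partitioned into \textbf{information sets} (infosets), each with at most $|A|$ actions. Each player's payoffs lie in an interval of length $\Delta$, which asymptotic notation treats as a constant. The game has \textbf{perfect recall}: all histories in an infoset of player $i$ share the same sequence of earlier infosets and actions of $i$. In particular, a play visits an infoset at most once.

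A \textbf{strategy} $\pi_i$ assigns a distribution over actions to each infoset of $i$. A pure strategy $\beta_i$ picks a single action. For a profile $\pi=(\pi_1,\pi_2)$, let $v_i^\pi(h)$ be the expected payoff of $i$ when play starts at $h$ and follows $\pi$. This value is defined whether or not $\pi$ reaches $h$, and at the root we write it as $v_i(\pi)$. Let $x_{-i}^\pi(h)$ be the product of the probabilities of the moves of chance and of $i$'s opponent on the path to $h$.

A profile is an \textbf{$\epsilon$-NE} if neither player gains more than $\epsilon$ by deviating. Its \textbf{exploitability} is the sum of the two players' largest gains. Since $v_1(\pi)+v_2(\pi)=0$, this is
\[
e(\pi)=\sum_{i=1}^2\max_{\beta_i}v_i(\beta_i,\pi_{-i}),
\]
and a maximizer $\beta_i$ is a \textbf{best response}. Both gains are nonnegative, so $e(\pi)\le\epsilon$ implies that $\pi$ is an $\epsilon$-NE.

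\subsection{Regret Minimization}

A regret minimizer produces profiles $\pi^1,\pi^2,\dots$. After $n$ iterations it averages them with weights $w_1,\dots,w_n\ge0$, which sum to one and may depend on $n$. The \textbf{average strategy} $\tilde\pi_i$ draws an index $t$ with probability $w_t$ before play and then follows $\pi_i^t$. Implementations store this mixture as the equivalent reach-weighted average. The two players' total average regret against a pure profile $\beta$ is
\[
\Reg_n(\beta)=\sum_{t=1}^nw_t\sum_{i=1}^2\big[v_i(\beta_i,\pi_{-i}^t)-v_i(\pi^t)\big].
\]
\citet{tang24} allow any regret minimizer with the usual CFR rate. Summed over the players, this requirement says that in a game with $Y$ infosets,
\begin{equation}\label{eq:rate}
\Reg_n(\beta)\le C\,Y\sqrt{|A|/n}\qquad\text{for all $n\ge1$ and all pure profiles $\beta$ of that game}.
\end{equation}
The factor $C$ is a constant or, more generally, is polylogarithmic in $n$, $Y$ and $|A|$.

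\textbf{CFR} uses the weights $w_t=1/n$. At each infoset $s$ of player $i$ it computes
\[
r^t(s,a)=\sum_{h\in s}x_{-i}^{\pi^t}(h)\big[v_i^{\pi^t}(h\cdot a)-v_i^{\pi^t}(h)\big],
\qquad R^n(s,a)=\sum_{t=1}^nr^t(s,a).
\]
We regard $\pi^t(s)$, $r^t(s)$ and $R^t(s)$ as vectors indexed by the actions at $s$, and write $y^+$ for the coordinatewise positive part of $y$. CFR takes $\pi^t(s)$ proportional to $R^{t-1}(s)^+$, or uniform if that vector is zero. This rule is regret matching \citep{hart}.

\begin{lemma}[\citealp{cfr}]\label{lem:cfr}
CFR satisfies \eqref{eq:rate} with $C=\Delta$.
\end{lemma}

This lemma carries the analytic content of \eqref{eq:source}, so we prove it in Appendix~\ref{app:proofs}. We use the exact form of the regret decomposition, which \citet{lazy} derive by recursion on the tree. We obtain it by the telescoping argument behind the performance difference lemma of \citet{kakade}. The norm estimate for regret matching is that of \citet{blackwell}.

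\subsection{Double Oracle Methods}

DO originates with \citet{do}. \citet{sdo} and \citet{xdo} developed versions for EFGs, and \citet{odo} interleaved best responses with no-regret updates. \citet{tang23} introduced RMDO. Their Theorem~3.4 rests on the observation that a long stay in one restricted game forces an approximate equilibrium of the full game, and our proof keeps this idea. \citet{tang24} use the same argument to obtain \eqref{eq:source}, with $X$ in place of the size of the full game.

More recent analyses concern other algorithms. \citet{zhang} prove exponential lower bounds for DO with normal-form populations, and \citet{li} escape one of them by changing the restricted-game solver. \citet{vdo} study multiplicative weights that retain their history when the population grows. We know of no proof of \eqref{eq:source} other than that of Tang et al.

\section{Regret-Minimizing Double Oracle}

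RMDO keeps a \textbf{population} $\Pi$ of allowed infoset--action pairs. We identify a pure strategy with the set of pairs that it picks. The \textbf{restricted game} consists of the histories in which both players take only allowed actions, and it inherits perfect recall. Its strategies are extended to the full game by giving probability zero to the other actions and playing arbitrarily at infosets outside the restricted game.

\begin{definition}[Windows and Checks]
\emph{Window} $j$ is the set of iterations spent in the $j$-th restricted game $\G_j$. The \emph{last-window average strategy} (LAS) $\tilde\pi$ is the average over the iterations made so far in the current window. A \emph{check} computes pure best responses to $\tilde\pi$ in the full game, one for each player. The \emph{frequency function} assigns to window $j$ a positive integer $m(j)$, the spacing of its checks.
\end{definition}

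\begin{algorithm}[ht]
\caption{RMDO \citep{tang23,tang24}}
\label{alg:rmdo}
\begin{algorithmic}
\STATE Let $\Pi$ consist of a pure best response of each player to the uniform profile.
\STATE Set $j=1$ and build $\G_1$ from $\Pi$.
\FOR{$\tau=1,2,\dots$}
\STATE Advance the regret minimizer by one iteration in $\G_j$, and update $\tilde\pi$.
\IF{$m(j)$ divides $\tau$}
\STATE \textbf{Check:} compute pure best responses $\beta_1,\beta_2$ to $\tilde\pi$ in the full game.
\IF{$\beta_1\cup\beta_2\not\subseteq\Pi$}
\STATE Add $\beta_1\cup\beta_2$ to $\Pi$, increase $j$ by one, and build $\G_j$ from $\Pi$.
\STATE Restart the regret minimizer and the average.
\ENDIF
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

The procedure is given in Algorithm~\ref{alg:rmdo}. The proofs also apply if the counter $\tau$ restarts with each window, or if every previously unseen pure best response opens a new window.

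\subsection{Convergence Guarantee and Sample Complexity}

We measure cost as \citet{tang24} do in their proof.

\begin{definition}[Sample Complexity]\label{def:cost}
Let $X_j$ be the number of infosets of $\G_j$, so that $X_1\le X_2\le\cdots$. In window $j$, each iteration and each check is charged $X_j$. The initial best responses are charged $X_1$. The \emph{sample complexity} of a run is its total charge.
\end{definition}

\begin{theorem}\label{thm:main}
Let $\epsilon>0$. Run RMDO with any frequency function and any regret minimizer satisfying \eqref{eq:rate} with a constant $C$. Then the LAS reaches an $\epsilon$-NE of the full game in finitely many iterations. Suppose that it first does so in window $k$, and put
\[
X=X_k,\qquad N=C^2|A|X^2/\epsilon^2.
\]
Up to that moment, each window $j\le k$ contains at most $N+m(j)$ iterations, and the sample complexity is at most
\begin{equation}\label{eq:main}
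3X\Big(kN+\sum_{j=1}^km(j)\Big).
\end{equation}
If $C$ is polylogarithmic, the same holds with $N=\tO(|A|X^2/\epsilon^2)$. In either case \eqref{eq:source} follows.
\end{theorem}

By Lemma~\ref{lem:cfr}, the theorem holds unconditionally for CFR, with $C=\Delta$ and no logarithmic factor. The proof also covers the rule that stops at the first check with $e(\tilde\pi)\le\epsilon$, with $k$ and $X$ measured at that time. The algorithm can apply this rule, because a check evaluates $e(\tilde\pi)$.

Definition~\ref{def:cost} is an accounting convention. An actual traversal visits histories, and an actual best response may inspect much of the game outside $\G_j$. The bound on the window lengths does not depend on the convention, and it shows that window $j$ has at most $N/m(j)+2$ checks. If an iteration costs at most $c_{\rm it}$, and a check or the initialization costs at most $c_{\rm br}$, the total cost is therefore at most
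\[
c_{\rm br}+\sum_{j=1}^k\Big[c_{\rm it}\big(N+m(j)\big)+c_{\rm br}\big(N/m(j)+2\big)\Big].
\]
The middle term of \eqref{eq:source} corresponds to $c_{\rm br}N/m(j)$. It matters only when checks cost more than iterations.

\subsection{Frequency Schemes}

The bounds for particular schemes follow by substitution in \eqref{eq:main}. Take $\epsilon\le1$ and round frequencies up to integers. Each scheme pays $\tO(k|A|X^3/\epsilon^2)$ and one further term.
\begin{itemize}
\item Periodic Double Oracle has $m(j)=c$ and adds $\cO(ckX)$.
\item Adaptive Double Oracle has $m(j)\le\lceil\sqrt{|A|}X/\epsilon\rceil$ and adds $\cO(k\sqrt{|A|}X^2/\epsilon)$.
\item The schedule by which \citet{tang24} model Extensive-Form Double Oracle, with initial threshold $\epsilon_0\le1$, has $m(j)\le\lceil4^j|A|X^2/\epsilon_0^2\rceil$ and adds $\cO(4^k|A|X^3/\epsilon_0^2)$.
\end{itemize}

\subsection{Comparison to the Earlier Analysis}

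\citet{tang24} assemble \eqref{eq:source} from three lemmas, which concern the sizes of the restricted games, the required iterations and the cost. These sit on top of the regret bound of CFR and the conversion of regret into equilibrium. Here that conversion and the transfer to the full game become the single equality $e(\tilde\pi)=\Reg_n(\beta)$. It is the computation behind the classical conversion \citep[see][]{freund}, carried out at the best responses of the full game. The remaining count treats all windows alike and needs no relation between $k$, $X$ and equilibrium supports. The individual ingredients are known, and our contribution is the shorter route through them.

The same route gives a stronger bound at little extra length. The next statement carries the depth-dependent CFR estimate of \citet{lazy} over to RMDO.

\begin{proposition}\label{prop:depth}
Let $H_i$ be the largest number of decisions of player $i$ in one play of $\G_k$, and let $H=H_1+H_2\le X$. For CFR, Theorem~\ref{thm:main} holds with $N=\Delta^2|A|HX/\epsilon^2$. The sample complexity is then
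\[
\cO\Big(k|A|HX^2/\epsilon^2+X\sum_{j=1}^km(j)\Big).
\]
\end{proposition}

\section{Conclusion}

At every check, the exploitability of the LAS equals its average regret against the best responses just computed. If the window continues, those responses belong to the restricted game, where the regret minimizer controls that regret. This bounds the length of every window and proves the sample complexity theorem of \citet{tang24} for all frequency functions.

\appendix

\section{Notations}

\begin{center}
\begin{tabular}{@{}ll@{}}
\toprule
Symbol & Meaning\\
\midrule
$\G_j,\ X_j,\ m(j)$ & Restricted game of window $j$, its number of infosets, spacing of checks\\
$k,\ X$ & Index of the window in which the run stops, and $X_k$\\
$\pi^1,\dots,\pi^n,\ \tilde\pi$ & Iterates of the current window, and their average\\
$\beta,\ \beta(s)$ & A pure profile, and its action at infoset $s$\\
$e(\pi)$ & Exploitability in the full game\\
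$r^t(s,a),\ R^n(s,a)$ & Instantaneous and cumulative counterfactual regrets\\
$\Delta,\ |A|$ & Payoff range, largest number of actions at an infoset\\
\bottomrule
\end{tabular}
\end{center}

\section{Proofs}\label{app:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Cut the run at any iteration $T$ such that all checks before iteration $T$ have $e(\tilde\pi)>\epsilon$. Let $k$ be the window containing $T$, and put $X=X_k$.

Consider one of these checks that does not end its window, made after $n$ iterations of window $j$. Its best responses $\beta$ use only allowed actions, so \eqref{eq:rate} applies to them in $\G_j$. By the definition of the average and $v_1(\pi^t)+v_2(\pi^t)=0$,
\begin{equation}\label{eq:key}
\epsilon<e(\tilde\pi)=\sum_{t=1}^nw_t\sum_{i=1}^2v_i(\beta_i,\pi_{-i}^t)=\Reg_n(\beta)\le CX\sqrt{|A|/n}.
\end{equation}
Hence $n<N$. If $C$ is polylogarithmic, the same inequality gives $n<N$ for some $N=\tO(|A|X^2/\epsilon^2)$.

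Thus, in the cut run, a check with $n\ge N$ can occur only at the last iteration of its window. Any $m(j)$ consecutive iterations of window $j$ contain a check, so the window has at most $N+m(j)$ iterations, and
\[
T\le kN+\sum_{j=1}^km(j).
\]
An iteration together with its check, if any, costs at most $2X$, and the initialization costs at most $X$. The total is at most $3XT$, which gives \eqref{eq:main}.

The population can grow only finitely often, so the admissible values of $T$ are bounded and some check has $e(\tilde\pi)\le\epsilon$. The first iteration at which the LAS is an $\epsilon$-NE therefore exists. It is an admissible $T$, as is the iteration of the first check with $e(\tilde\pi)\le\epsilon$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cfr}]
Let $D_i$ be the set of infosets of player $i$ at which all earlier actions of $i$ agree with $\beta_i$. It is well defined by perfect recall. Put $D=D_1\cup D_2$, so that $|D|\le Y$.

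Fix $t$ and $i$, and draw a play from $(\beta_i,\pi_{-i}^t)$. It reaches a history $h$ in an infoset $s$ of $i$ with probability $x_{-i}^{\pi^t}(h)$ if $s\in D_i$, and with probability zero otherwise. Along the play, $v_i^{\pi^t}(h)$ passes from $v_i(\pi^t)$ to the realized payoff. Moves of chance and of the opponent have the same law as under $\pi^t$, so they change this value by zero in expectation. Adding the expected changes at the moves of $i$ gives
\begin{equation}\label{eq:telescope}
v_i(\beta_i,\pi_{-i}^t)-v_i(\pi^t)=\sum_{s\in D_i}r^t(s,\beta(s)).
\end{equation}
Moreover, $p^t(s)=\sum_{h\in s}x_{-i}^{\pi^t}(h)$ is the probability that this play visits $s\in D_i$. Hence $|r^t(s,a)|\le\Delta\,p^t(s)\le\Delta$ for every action $a$.

Since $v_i^{\pi^t}(h)=\sum_a\pi^t(s,a)\,v_i^{\pi^t}(h\cdot a)$ for $h\in s$, the vector $r^t(s)$ is orthogonal to $\pi^t(s)$. It is therefore orthogonal to $R^{t-1}(s)^+$, which is a multiple of $\pi^t(s)$. The scalar inequality $(y+z)^+\le|y^++z|$ and the Pythagorean theorem give
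\[
\|R^t(s)^+\|_2^2\le\|R^{t-1}(s)^++r^t(s)\|_2^2=\|R^{t-1}(s)^+\|_2^2+\|r^t(s)\|_2^2 .
\]
As $R^0=0$, it follows that $R^n(s,a)\le\big(\sum_{t\le n}\|r^t(s)\|_2^2\big)^{1/2}$. Summing \eqref{eq:telescope} over $t$ and $i$, we obtain
\begin{equation}\label{eq:cfr}
n\Reg_n(\beta)=\sum_{s\in D}R^n(s,\beta(s))\le\Delta\sqrt{|A|}\sum_{s\in D}\Big(\sum_{t=1}^np^t(s)^2\Big)^{1/2}\le\Delta Y\sqrt{|A|n}.
\end{equation}
Dividing by $n$ gives \eqref{eq:rate} with $C=\Delta$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:depth}]
Apply \eqref{eq:cfr} in $\G_j$, where $j\le k$. The sum $\sum_{s\in D_i}p^t(s)$ is the expected number of decisions of player $i$ in a play of $\G_j$, so it is at most $H_i$. By the Cauchy--Schwarz inequality and $p^t(s)^2\le p^t(s)$,
\[
\sum_{s\in D}\Big(\sum_{t=1}^np^t(s)^2\Big)^{1/2}\le\Big(|D|\sum_{t=1}^n\sum_{s\in D}p^t(s)\Big)^{1/2}\le\sqrt{XHn}.
\]
The right side of \eqref{eq:key} can therefore be replaced by $\Delta\sqrt{|A|HX/n}$, which gives $n<\Delta^2|A|HX/\epsilon^2$. The rest of the proof of Theorem~\ref{thm:main} is unchanged.
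\end{proof}

\end{document}
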